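# The Local Pareto Front between Inter-Event Times and the Region of Attraction of Generic Discrete-Time Rational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the region of attraction of a discrete-time rational system must shrink as the updates of a zero-order hold become sparse. The plant is disturbance-free, has $m$ independent inputs, and has a hyperbolic linearization with $d>m$ unstable eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$. Its state is confined to a fixed, sufficiently small neighborhood of the origin. For almost every linearization, and every plant having it, the largest ball that can be steered to the origin with inter-event times of at least $N$ steps has radius $|\lambda_{m+1}\lambda_{2m+1}\cdots|^{-N}$, up to powers of $N$. The upper bound covers all controllers and triggering mechanisms, and periodic sampling attains this rate. For almost every linearization with real unstable eigenvalues, the front is obtained up to constant factors under an arbitrary constraint on the transmission schedule. Finally, under a generic condition on the input matrix, schemes that keep a positive definite function of the state below its initial value are shown to have a finite, explicit ceiling on their minimum inter-event time.

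## 1. Introduction

Event-triggered control (ETC) saves network resources by holding the control input until an event-triggering mechanism (ETM) requests an update. The mechanism may be static (Tabuada, 2007) or dynamic (Girard, 2015). When the plant is unstable and its model is valid only on a bounded domain, long holds restrict the initial states that can be recovered. The designer must then balance the frequency of events against the size of the region of attraction.

For rational plants, this balance has been studied through sufficient conditions. Moreira et al. (2020) give co-design conditions in continuous time. Casas et al. (2026) treat discrete-time plants in difference-algebraic form. They co-design a nonlinear controller and a dynamic ETM, and compute a Pareto front between the radius of a ball in the estimated region of attraction and a surrogate for the inter-event times. Set-based methods for long holds are developed by Hashimoto et al. (2017) and Schutz et al. (2025). These works do not identify the rate at which the plant itself forces the region to shrink.

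Fundamental limits are known for other resources and objectives. Data-rate theorems count bits and involve the product of all unstable eigenvalues (Nair et al., 2004; Khojasteh et al., 2016). Antunes and Hespanha (2023a,b) prove $h_2$ and $h_\infty$ optimality properties of periodic sensor transmissions, with an input that may change at every step. Here the transmitted values are exact, and the scarce resource is the opportunity to change the input.

In this context, the present paper establishes the following for disturbance-free plants with a hyperbolic linearization, $m$ independent inputs and $d>m$ unstable eigenvalues.

(I) For almost every linearization with real unstable eigenvalues, on a small domain, the front is determined up to constants for every family of permitted schedules. Each step of the $j$-th inter-event interval divides the attainable radius by $|\lambda_{jm+1}|$. Intervals with $jm\ge d$ cost nothing (Theorem 1).

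(II) For almost every linearization, complex eigenvalues included, the attainable radius on a small domain under a minimum inter-event time $N$ is $|\lambda_{m+1}\lambda_{2m+1}\cdots|^{-N}$, up to powers of $N$. Periodic sampling attains this rate (Theorem 2).

(III) Under a generic condition on the input matrix, designs that certify $V(x_k)\le V(x_0)$ cannot follow this front beyond a finite $N$, however small a region they accept (Theorem 3).

The proofs use three classical ideas: steering onto a stable manifold (Ott et al., 1990), the discrete Levinson theorem (Benzaid and Lutz, 1987), and an estimate of Lawton (1983) for sparse polynomials.

Section 2 formulates the problem, and Section 3 proves the results. Section 4 gives examples, and Section 5 concludes.

**Notation.** $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, and the induced norm on exterior powers. For a matrix $G$, $[G]$ is the wedge product of its columns, and $\wedge G$ is its action on multivectors. The standard basis is $e_1,e_2,\dots$, with $e_{[p]}=e_1\wedge\dots\wedge e_p$ and $E_p=\operatorname{span}(e_1,\dots,e_p)$. Positive constants $c,C$ may change from line to line, but never depend on the schedule or the initial state. The relation $a\asymp b$ means $cb\le a\le Cb$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-cN})$.

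## 2. Problem formulation

Consider the plant
$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad x_k\in\mathcal D\subset\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
where $\mathcal D$ is a compact neighborhood of the origin, $f$ and $g$ are rational and well defined on $\mathcal D$, and $f(0)=0$. Only their analyticity will be used. Let $A=Df(0)$ and $B=g(0)$. The following is assumed throughout.

**Assumption 1.** $A$ has no eigenvalue of modulus one, and $B$ has full column rank.

Order the unstable eigenvalues as $|\lambda_1|\ge\dots\ge|\lambda_d|>1$. Choose linear coordinates $x=(y,s)$, $y\in\mathbb R^d$, and a number $\gamma>1$ such that
$$A=\operatorname{diag}(\Lambda,A_s),\qquad B=\begin{bmatrix}B_u\\B_s\end{bmatrix},\qquad |\Lambda^{-1}|<\gamma^{-1},\qquad |A_s|<1.$$
Put $G=(I-\Lambda)^{-1}B_u$.

The spectrum is called *separated* if the unstable eigenvalues are simple and only conjugate ones have equal moduli. In that case $\Lambda$ is taken block diagonal, with scalar and rotation-scaling blocks in order of decreasing modulus. In particular, $\Lambda$ is then normal.

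A *schedule* is a sequence $h=(h_1,h_2,\dots)$ of positive integers. Its events are $k_0=0$ and $k_j=k_{j-1}+h_j$. The zero-order hold imposes
$$u_k=v_j,\qquad k_j\le k<k_{j+1}. \tag{2}$$
The interval from $k_{j-1}$ to $k_j$ is called *hold $j$*. The equality $v_j=v_{j-1}$ is allowed, so executions with finitely many transmissions are included.

For a nonempty family $\mathcal H$ of schedules, let $\mathcal R(\mathcal H)$ be the set of initial states for which some $h\in\mathcal H$ and some input (2) give $x_k\in\mathcal D$ for all $k$ and $x_k\to0$. Define
$$\rho(\mathcal H)=\sup\{\varrho\ge0:\ \{|x|\le\varrho\}\subset\mathcal R(\mathcal H)\}.$$
Write $\rho_N$ when $\mathcal H$ consists of the schedules with all $h_j\ge N$.

**Remark 1.** Both the schedule and the input may depend on $x_0$. Hence $\mathcal R(\mathcal H)$ contains the region of attraction within $\mathcal D$ of every controller and ETM whose executions respect $\mathcal H$.

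The problem is to determine $\rho(\mathcal H)$. The answer is expressed through
$$J=\lceil d/m\rceil-1,\qquad \Pi_j(h)=\prod_{i=1}^{j}|\lambda_{im+1}|^{h_i},\qquad \Pi(h)=\Pi_J(h).$$

The domain is called *small* if it lies in a ball of radius $\delta$, where $\delta>0$ is chosen in the proofs and depends only on $f$ and $g$. Since $B$ is injective, inputs that keep the state in a small domain are $O(\delta)$. Smallness is needed only for the upper bounds. For linear plants it can be removed by scaling.

## 3. Main results

The plant is first reduced to a perturbed impulsive linear system. The genericity conditions and the control construction come next, followed by the three theorems.

### 3.1 Dynamics between and at events

The following standard fact is used. At a hyperbolic fixed point of an analytic map, not necessarily invertible, the local stable and strong unstable manifolds are analytic and depend analytically on parameters. This follows from the implicit-function construction of Irwin (1970).

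For small constant $u$, write the stable manifold of the fixed point of $F(\cdot,u)$ as
$$y=\varphi(s,u)=Gu+O(|s|^2+|u|^2).$$
Let $z(x,u)=y-\varphi(s,u)$. Invariance of $\{z=0\}$ and Hadamard's lemma give
$$\begin{aligned}
z(F(x,u),u)&=M(x,u)\,z(x,u), & M&=\Lambda+O(|x|+|u|),\\
z(x,u')&=z(x,u)-H(s,u,u')(u'-u), & H&=G+O(|s|+|u|+|u'|),
\end{aligned}\tag{3}$$
with $M$ and $H$ analytic. Near the origin, $|M^{-1}|\le\gamma^{-1}$.

Set $v_{-1}=0$, $z_j^-=z(x_{k_j},v_{j-1})$ and $z_j^+=z(x_{k_j},v_j)$. Then
$$z_j^+=z_j^--G_j(v_j-v_{j-1}),\qquad z_j^-=\Phi_jz_{j-1}^+, \tag{4}$$
where $G_j$ is a value of $H$, and $\Phi_j$ is the product of the matrices $M$ over hold $j$.

**Lemma 1.** *Let $\Lambda$ be normal. There is $\theta\in(0,1)$ with the following properties.*

*(a) If $\sum_{l<h}|D_l|$ is sufficiently small, there are matrices $Y_0,\dots,Y_h$ such that $(\Lambda+D_l)Y_l=Y_{l+1}\Lambda$ and*
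$$|Y_l-I|\le C\sum_{i<l}|D_i|+C\sum_{l\le i<h}\theta^{i-l}|D_i|.$$
*Thus $(\Lambda+D_{h-1})\cdots(\Lambda+D_0)=Y_h\Lambda^hY_0^{-1}$.*

*(b) Let $x_0,\dots,x_h$ be a trajectory in a small domain under a constant input $u$. Put $S=|x_0|+|u|$ and $z_l=z(x_l,u)$. Then*
$$|z_l|\le\gamma^{l-h}|z_h|,\qquad |s_l|\le C(S+|z_l|^2),\qquad |x_l|\le C(S+|z_l|).$$
*If $hS$ is sufficiently small, (a) applies to $D_l=M(x_l,u)-\Lambda$ and gives*
$$|Y_l-I|\le C(hS+\theta^{h-l}|z_h|).$$

**Proof.** (a) The matrices $X_l=Y_l-I$ must satisfy
$$X_{l+1}=\Lambda X_l\Lambda^{-1}+D_l(I+X_l)\Lambda^{-1}.$$
The operator $X\mapsto\Lambda X\Lambda^{-1}$ is normal. It therefore splits into a part of norm at most one and a part whose inverse has norm less than one. Sum the first component forward from zero at $l=0$, and the second backward from zero at $l=h$. For small $\sum|D_l|$, this defines a contraction of the unit ball in the supremum norm. Its fixed point satisfies the stated bound.

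(b) The first bound follows from (3). Moreover,
$$|s_{l+1}|\le(|A_s|+C\delta)|s_l|+C(|u|+|z_l|^2),$$
and $|z_l|$ is nondecreasing. This gives the second bound, and $y=z+\varphi$ gives the third. Finally, insert $|D_l|\le C(S+\gamma^{l-h}|z_h|)$ in (a), increasing $\theta$ if necessary. ∎

### 3.2 Genericity conditions

Let the spectrum be separated and $d>m$. Given matrices $\Phi_j,G_j$ and a multivector $w_0$, define
$$w_j=\frac{(\wedge\Phi_j)\big(w_{j-1}\wedge[G_{j-1}]\big)}{|\lambda_1\cdots\lambda_p|^{h_j}},\qquad p=\deg w_j,\quad 1\le j\le J. \tag{5}$$
The *nominal* data are $\Phi_j=\Lambda^{h_j}$ and $G_j=G$. For these data, let $a_j$ be the solution with $w_0=1$, and $b_j$ the solution with $w_0=\bar y$, a unit vector of $\mathbb R^d$. Their degrees are $jm$ and $jm+1$.

On multivectors of degree $p$, the operator $T=(\wedge\Lambda)/|\lambda_1\cdots\lambda_p|$ has norm one. Two consequences are used repeatedly.

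- The solutions are bounded uniformly in $h$, and $|b_J|\le C|b_j\wedge[G]|\le C|b_j|$ for $j<J$.
- If $\Phi_j=(I+O(\varepsilon))\Lambda^{h_j}(I+O(\varepsilon))$ and the matrices $G_j$ change by $O(\varepsilon)$, then the solutions change by $O(\varepsilon)$, uniformly in $h$.

One more quantity is needed. Run (5) from $w_0=1$ with $\Phi_j=\Lambda^{h_j}$ and $G_j=(I-\Lambda^{-h_{j+1}})G$. Take the wedge product of $w_J$ with the first $r=d-Jm$ columns of $G_J$. The result has degree $d$, so it is a scalar, denoted $\Delta(h)$.

**Definition 1.** Let the spectrum be separated and $d>m$.

The pair $(A,B)$ is *regular* if, for some $\bar y$ and $c>0$, both $|b_J|\ge c$ and $|\Delta|\ge c$ for all schedules.

It is *nonresonant* if the last $m$ rows of $G$ form an invertible matrix and, for some $\bar y$ and $K\ge0$,
$$|b_J|\ge N^{-K},\qquad|\Delta|\ge N^{-K} \tag{6}$$
whenever $N$ is large, $h_1,\dots,h_J\in[N,N^2]$ and $h_{J+1}\ge N$.

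**Lemma 2.** *With respect to Lebesgue measure on the pairs $(A,B)$ with $d>m$:*

*(a) almost every pair is nonresonant;*

*(b) almost every pair whose unstable eigenvalues are real is regular.*

*In addition:*

*(c) every stabilizable pair with $m=1<d$ and distinct positive unstable eigenvalues is regular.*

**Proof.** Almost every $A$ has simple eigenvalues and a separated spectrum. Near such a matrix the coordinates can be chosen smoothly, and $(A,B)\mapsto(\lambda_1,\dots,\lambda_d,G)$ is a submersion. It therefore suffices to consider almost all eigenvalues, $G$ and $\bar y$.

Diagonalize $\Lambda$ unitarily over $\mathbb C$, and drop the absolute value in the denominator of (5). This changes no norms. Step $j$ now multiplies the basis multivector indexed by $\mathcal I$ by
$$\Big(\prod_{i\in\mathcal I}\lambda_i\Big/\prod_{i\le p}\lambda_i\Big)^{h_j}.$$

(a) This multiplier equals $1$ on $e_{[p]}$. If $\lambda_{p+1}=\bar\lambda_p$, it equals $\zeta_j^{h_j}$ on $e_{[p-1]}\wedge e_{p+1}$, where $\zeta_j=\bar\lambda_p/\lambda_p$. All other multipliers are negligible, and so is $\Lambda^{-h_{j+1}}$.

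Consequently, $\Delta$ and the coefficient of $e_{[Jm+1]}$ in $b_J$ both have the form
$$Q(\zeta_1^{h_1},\dots,\zeta_J^{h_J})+\mathrm{negl}.$$
Here $Q$ is a polynomial of degree at most one in each variable, and the $j$-th variable is absent if step $j$ splits no conjugate pair. Its coefficients depend only on $(G,\bar y)$. Its constant term is a product of minors of $[\,\bar y\ \ G\,]$ on consecutive rows, which is nonzero for almost all real $(G,\bar y)$. Fix such a choice, with the last $m$ rows of $G$ invertible, and fix the moduli of the eigenvalues.

Theorem 1 of Lawton (1983) states that, for a monic polynomial $P$ with $q\ge2$ nonzero coefficients, the set $\{|\zeta|=1:|P(\zeta)|\le\varepsilon\}$ has measure at most $C_q\varepsilon^{1/(q-1)}$. Reversing the coefficients gives the same bound for polynomials with constant term $1$.

A bound $C\varepsilon^\alpha$, with $\alpha>0$ and independent of the degrees, follows in several variables by induction. Indeed, regard the polynomial as one in its last variable, and distinguish whether its constant term has modulus below or above $\sqrt\varepsilon$.

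Apply this bound to $Q(\zeta_1^{h_1},\dots,\zeta_J^{h_J})$, viewed as a polynomial in the ratios belonging to the distinct conjugate pairs. It has at most $2^J$ terms and constant term $Q(0)$. Take $\varepsilon=(h_1+\dots+h_J)^{-K_0}$ with $\alpha K_0>J$. The resulting measures are summable over $(h_1,\dots,h_J)$. The Borel–Cantelli lemma gives (6) for almost all arguments of the eigenvalues.

(b) For real eigenvalues, step $j$ converges to the projection onto $e_{[p]}$ as $h_j\to\infty$. The two coefficients considered above therefore extend continuously to the compact countable space $(\mathbb N\cup\{\infty\})^{J+1}$.

At each point of that space they are rational functions of $(\lambda,G,\bar y)$. They are not identically zero, because they tend to the products of minors above when all $\lambda_{i+1}/\lambda_i$ and $1/\lambda_d$ tend to zero. For almost all parameters they thus vanish at no point. Compactness gives a uniform lower bound.

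(c) All entries of $G$ are nonzero. Take $\bar y=e_1$. Up to fixed nonzero factors, $b_J$ and $\Delta$ are generalized Vandermonde determinants $\det(\mu_i^{-k_j})$, divided by the products of their diagonal entries. The nodes $\mu_i$ are $(\lambda_2,\dots,\lambda_d)$ and $(\lambda_1,\dots,\lambda_d,1)$, respectively.

These determinants are nonzero, since a nonzero real exponential sum with $q$ terms has at most $q-1$ real zeros. When some $h_j$ tend to infinity, the normalized determinants tend to products of smaller ones of the same kind. Compactness applies as in (b). ∎

### 3.3 Control design

If $\operatorname{rank}G=d$, then $J=0$ and $\Pi=1$. In that case, reorder the inputs so that the first $d$ columns of $G$ are independent. The definition of $\Delta$ then makes sense for any $\Lambda$, and $|\Delta(h)|\ge c$ for all $h$.

**Lemma 3.** *Suppose that the spectrum is separated and $d>m$, or that $\operatorname{rank}G=d$. Let $\mathcal D$ be any compact neighborhood as in (1), and let $\Delta(h)\ne0$. Every initial state with*
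$$|x_0|\le c\,|\Delta(h)|^2/\Pi(h)$$
*is steered to the origin within $\mathcal D$ by an input (2) that vanishes from time $k_{J+1}$ on. If all $h_j=N$, a static law $v_j=\kappa(x_{k_j})$ makes the origin asymptotically stable, with this ball in its region of attraction within $\mathcal D$.*

**Proof.** Put $\omega_k=\min\{1,\gamma^{k-k_J}\}$. Consider trial sequences $(x_k,u_k)_{k\le k_{J+1}}$ that start at the given $x_0$, satisfy (2) with $v_{J+1}=0$, and obey
$$|x_k|+|u_k|\le\varepsilon\omega_k.$$
They form a compact convex set. Evaluate $M$ and $H$ along a trial sequence, so that (4) becomes a linear system with $z_0^-=z(x_0,0)$.

We seek new values $v_0,\dots,v_J$ that give $z_{J+1}^+=0$, using only the first $r$ entries of $v_J$. With $\xi_j=z_j^-+G_jv_{j-1}$, equation (4) reads
$$\xi_{j+1}=\Phi_{j+1}(\xi_j-G_j'v_j),\qquad G_j'=G_j-\Phi_{j+1}^{-1}G_{j+1}.$$
The terminal condition is therefore the square system
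$$\sum_{j=0}^J\Phi_J\cdots\Phi_{j+1}G_j'v_j=\Phi_J\cdots\Phi_1z_0^-. \tag{7}$$

Telescoping gives $\Phi_j^{-1}-\Lambda^{-h_j}=O(\varepsilon h_j\gamma^{-h_j})$, so $G_j'=(I-\Lambda^{-h_{j+1}})G+O(\varepsilon)$. Since $\sum_{k<k_J}\omega_k\le C$, Lemma 1(a) applies to holds $1,\dots,J$ with errors $O(\varepsilon)$. The determinant of (7) is thus
$$(\Delta+O(\varepsilon))\prod_{j=1}^J|\lambda_1\cdots\lambda_{jm}|^{h_j}.$$

Assume $\varepsilon\le c|\Delta|$. In Cramer's rule for an entry of $v_i$, the numerator is obtained by starting the wedge product with $z_0^-$ and omitting one column of $G_i'$. The degree during hold $j$ is then $jm+1$ for $j\le i$, and $jm$ for $j>i$. Hence
$$|v_i|\le C\,\Pi_i|x_0|/|\Delta|\le C\varepsilon'\omega_{k_i},\qquad \varepsilon':=\Pi|x_0|/|\Delta|.$$

Solving backward from $z^+_{J+1}=0$ gives new deviations with $|z_k|\le C\varepsilon'\omega_k$ at all times. Define the new stable coordinates by
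$$s_{k+1}=A_ss_k+B_su_k+R_k,$$
where $u_k$ is the new input and $R_k=O(\varepsilon^2\omega_k)$ is the nonlinear remainder evaluated on the trial sequence. For $k\ge1$, put $y_k=z_k+\varphi(s_k,u_k)$.

Since $\omega_k$ is nondecreasing and $|x_0|\le C\varepsilon'\omega_0$, the new sequence is bounded by $C_1(\varepsilon'+\varepsilon^2)\omega_k$. Choose $\varepsilon=2C_1\varepsilon'$. The hypothesis on $x_0$ ensures that $\varepsilon\le c|\Delta|$ and $C_1\varepsilon\le1/2$. The construction then maps the trial set continuously into itself.

By Brouwer's theorem it has a fixed point. By (3), this is a trajectory of (1) ending on the stable manifold of the origin. With $u=0$ afterwards, the state remains $O(\varepsilon)$ and decays geometrically. It stays in $\mathcal D$ if $c$ is small.

For the last claim, let $\mathcal V(x_0)$ be the infimum of $\sum_k|x_k|$ over trajectories in $\mathcal D$ with all $h_j=N$. The construction shows that $\mathcal V(x_0)\le C_N|x_0|$ on the ball. A finite infimum is attained, by compactness and lower semicontinuity. (Only $g(x_k)u_k$ affects the trajectory; to bound the inputs, take the infimum within a small subdomain of $\mathcal D$ containing the constructed trajectories.)

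Let $\kappa(x_0)$ be the first input of a minimizer. By the principle of optimality, the closed loop satisfies $\sum_k|x_k|\le C_N|x_0|$. This gives both stability and convergence. ∎

### 3.4 The front for arbitrary schedules

The upper bounds use the initial states $x_0=(\sigma\bar y,0)$ with $\sigma>0$, for which $z_0^-=\sigma\bar y$. Consider any trajectory from such a state that stays in a small domain. Let $\tilde a_j,\tilde b_j$ solve (5), from $1$ and $\bar y$, with the actual matrices in (4). Then
$$\begin{aligned}
z_j^-\wedge\tilde a_j&=\sigma\Pi_j\tilde b_j, && 0\le j\le J,\\
z_j^+\wedge\tilde a_j\wedge[G_j]&=\sigma\Pi_j\tilde b_j\wedge[G_j], && 0\le j<J.
\end{aligned}\tag{8}$$
Indeed, the first identity is immediate for $j=0$. Taking the wedge product with $[G_j]$ removes the input increment and gives the second. Applying $\wedge\Phi_{j+1}$ and normalizing gives the first with $j+1$ in place of $j$.

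The difficulty is that large early inputs could alter the matrices in (8) through the nonlinear terms. This will be excluded by the property
$$|z_j^-|+|v_j-v_{j-1}|\le C|z_j^+|. \tag{$P_j$}$$
Let $S_j=|x_{k_j}|+|v_j|$. Lemma 1(b) gives
$$S_j\le C(S_{j-1}+|z_j^-|+|v_j-v_{j-1}|),\qquad |z_{j-1}^+|\le|z_j^-|.$$
Therefore $(P_0),\dots,(P_j)$ imply
$$\sigma+S_j\le C|z_j^+|\le C\delta\gamma^{-h_{j+1}}. \tag{9}$$

**Theorem 1.** *Let $(A,B)$ be regular and $\mathcal D$ small. For every nonempty family $\mathcal H$ of schedules,*
$$\rho(\mathcal H)\asymp\max_{h\in\mathcal H}\ \prod_{j=1}^J|\lambda_{jm+1}|^{-h_j},$$
*with constants independent of $\mathcal H$.*

**Proof.** The maximum exists because $\Pi$ takes only finitely many values below any bound. Lemma 3 gives the lower bound.

For the upper bound, take a trajectory as above. Suppose that $(P_i)$ holds for all $i<j$, where $0\le j\le J$. By (9), $h_iS_{i-1}\le C\delta$ for $i\le j$. Lemma 1(b) then gives
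$$\tilde a_j=a_j+O(\delta),\qquad \tilde b_j=b_j+O(\delta).$$

If $j<J$, regularity yields $|\tilde b_j\wedge[G_j]|\ge c$ for small $\delta$. The bounded decomposable multivector $\tilde b_j$ represents a subspace $\mathcal U$, which contains $z_j^-$ by (8). The columns of $G_j$, projected onto $\mathcal U^\perp$, span a volume of at least $c$. They are bounded, so their smallest singular value is at least $c$. Projecting (4) onto $\mathcal U^\perp$ gives $|v_j-v_{j-1}|\le C|z_j^+|$, and $(P_j)$ follows.

By induction, $|\tilde b_J|\ge c$ and $|\tilde a_J|\le C$. Now (8) gives $\sigma\Pi(h)\le C|z_J^-|\le C\delta$. ∎

The next corollary states the trade-off in terms of the number of events.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that at most $\nu$ events are permitted in any $N$ consecutive steps. Then*
$$\rho\asymp\prod_{i\ge1,\ i\nu m<d}|\lambda_{i\nu m+1}|^{-N}.$$
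*In particular, the radius stays bounded away from zero as $N\to\infty$ if and only if $\nu m\ge d$.*

**Proof.** The constraint says that any $\nu$ consecutive inter-event times sum to at least $N$. For $i\nu\le J$, holds $(i-1)\nu+1,\dots,i\nu$ therefore contribute at least $|\lambda_{i\nu m+1}|^N$ to $\Pi$. The schedule with $h_j=N$ when $\nu$ divides $j$, and $h_j=1$ otherwise, attains this bound up to a constant. ∎

### 3.5 The front for almost every linearization

With complex eigenvalues, $b_J$ need not be bounded away from zero. Nonlinear terms of size $\delta$ can then dominate it, and the preceding induction fails. The argument below replaces it.

**Theorem 2.** *Let $(A,B)$ be nonresonant and $\mathcal D$ small, and put $\mu=|\lambda_{m+1}\lambda_{2m+1}\cdots\lambda_{Jm+1}|$. For all large $N$,*
$$cN^{-2K}\mu^{-N}\le\rho_N\le CN^{K+1}\mu^{-N}.$$
*The lower bound is attained by an asymptotically stabilizing static feedback sampled with period $N$. In particular, for almost every linearization with $d>m$, and every plant (1) having it, on a small domain,*
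$$\lim_{N\to\infty}\frac1N\log\frac1{\rho_N}=\sum_{j=1}^J\log|\lambda_{jm+1}|.$$

**Proof.** The lower bound follows from Lemma 3, and the last assertion follows from the bounds and Lemma 2(a).

For the upper bound, put $\varrho=N^{K+1}\mu^{-N}$. Suppose that every $\sigma\in[\varrho,2\varrho]$ admits a trajectory from $(\sigma\bar y,0)$ that stays in $\mathcal D$, with all $h_j\ge N$. Every $z_j^+$ is then negligible. Property $(P_0)$ holds because $\bar y\wedge[G]\ne0$ and $\delta$ is small. Whenever (6) is used for an initial part of a schedule, that part is completed by holds of length $N$.

*Step 1: propagation of $(P_j)$.* Let $1\le j\le J-1$, and assume $(P_0),\dots,(P_{j-1})$. By (9), $h_1,\dots,h_j\le N^2$, and $S_i$ and $z_i^-$ are negligible for $i<j$.

Index hold $j$ by $l=0,\dots,\bar h$, where $\bar h=h_j$, and let $Y_l$ be given by Lemma 1(b). All perturbations in the earlier holds and events are negligible. So is $Y_l-I$ for $l\le\bar h/2$, whereas $Y_{\bar h}-I=O(\delta)$.

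Put $p=jm+1$. Let $\bar p=p+1$ if $\lambda_{p+1}=\bar\lambda_p$, and $\bar p=p$ otherwise. Define $\xi_l=Y_l^{-1}z_l=\Lambda^l\xi_0$. The second identity in (8) gives
$$\xi_l\wedge T^lw=0,\qquad w=b_{j-1}\wedge[G]+\mathrm{negl}.$$

For $\lfloor\bar h/2\rfloor\le l\le\bar h$, the multivector $T^lw$ is negligibly far from $\wedge^pE_{\bar p}$. Its norm is at least $|T^{\bar h}w|\ge cN^{-K}$. Taking the component of the last identity with exactly one factor in $E_{\bar p}^\perp$ yields
$$\operatorname{dist}(\xi_l,E_{\bar p})\le\mathrm{negl}\cdot|\xi_l|. \tag{10}$$
In particular, $\operatorname{dist}(z_j^-,E_{\bar p})\le C\delta|z_j^-|$.

If $\bar p\le d-m$, the last $m$ rows of (4) give
$$|v_j-v_{j-1}|\le C(|z_j^+|+\delta|z_j^-|).$$
Together with $|z_j^-|\le|z_j^+|+C|v_j-v_{j-1}|$, this proves $(P_j)$.

Since $d\ge Jm+1$, the inequality $\bar p\le d-m$ can fail only if
$$j=J-1\ge1,\qquad p=d-m,\qquad\lambda_{p+1}=\bar\lambda_p. \tag{11}$$
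In this case, Steps 2–4 show that
$$|z_j^-|\le N^{-K-3} \tag{12}$$
for all $\sigma$ outside a set of measure $\mathrm{negl}\cdot\varrho$.

*Step 2: a line determined by the schedule.* Assume (11). Identify the plane $P=\operatorname{span}(e_p,e_{p+1})$ with $\mathbb C$, and denote components in it by a subscript $P$. The spectral gaps give
$$a_j=\alpha e_{[p-1]}+\mathrm{negl},\qquad b_j=e_{[p-1]}\wedge\beta+\mathrm{negl},\qquad\beta\in P.$$
By (6), both $|\alpha|$ and $|\beta|$ are at least $cN^{-K}$. For $\alpha$, note that replacing $(I-\Lambda^{-h_{i+1}})G$ by $G$ changes $\Delta$ negligibly.

Applying $\wedge Y_{\bar h}^{-1}$ to (8) gives
$$\xi_{\bar h}\wedge(a_j+\mathrm{negl})=\sigma\Pi_j(b_j+\mathrm{negl}).$$
Hence $\sigma\Pi_j\le CN^K$, and
$$(\xi_{\bar h})_P=\sigma\psi+\mathrm{negl},\qquad \psi=\pm\Pi_j\beta/\alpha. \tag{13}$$
The vector $\psi$ depends only on $h_1,\dots,h_j$.

The space $E_{p+1}\cap\operatorname{ran}G$ is a line. It is spanned by a unit vector $\bar w$ with $\bar w_P\neq0$, since the last $m$ rows of $G$ are invertible. The multivector $[G]$ has $\bar w$ as a factor, and $|b_j\wedge[G]|\ge cN^{-K}$. It follows that $|\beta\wedge\bar w_P|\ge cN^{-K}$, so
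$$\angle(\mathbb R\psi,\mathbb R\bar w_P)\ge cN^{-K}. \tag{14}$$

*Step 3: a coordinate independent of the schedule.* Let $W$ be the local strong unstable manifold of $f$ tangent to $E_{p+1}$. On $W$, define
$$\chi(x)=\lim_{i\to\infty}\Lambda^i\big((f|_W)^{-i}(x)\big)_P.$$
Successive terms differ by $O\big(|\lambda_p|^i(|\lambda_p|-\epsilon)^{-2i}|x|^2\big)$, with $\epsilon$ small, also on a complex neighborhood of the origin. Thus $\chi$ is analytic, $\chi\circ f=\Lambda\chi$, and $\chi(x)=y_P+O(|x|^2)$.

Let $x^W$ be the point of $W$ with the same $E_{p+1}$-component as $x$, and extend $\chi$ by $\chi(x)=\chi(x^W)$. Put $\ell(x,u)=|x-x^W|+L|u|$. The restriction of $A$ to the complementary coordinates has norm less than $|\lambda_p|$. For $L$ large and $\delta$ small, invariance of $W$ therefore gives
$$\ell(F(x,u),u)\le|\lambda_p|\,\ell(x,u),\qquad|\chi(F(x,u))-\Lambda\chi(x)|\le C\ell(x,u). \tag{15}$$

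Take $l=\lfloor\bar h/2\rfloor$ and $\tau=|\lambda_p|^{l-\bar h}$, which is negligible. By (10), $|\xi_l|\le C\tau$. By (9), $S_{j-1}\le C\gamma^{-l}\tau$. Lemma 1(b) now shows that $x_l=(\xi_l,0)+\mathrm{negl}\cdot\tau$. Using (10) again,
$$\ell(x_l,v_{j-1})=\mathrm{negl}\cdot\tau,\qquad\chi(x_l)=(\xi_l)_P+\mathrm{negl}\cdot\tau.$$
Iterate (15) over the remaining $\bar h-l\le N^2$ steps. Together with (13), this gives
$$\chi(x_{\bar h})=\sigma\psi+\mathrm{negl},\qquad\operatorname{dist}(x_{\bar h},W)=\mathrm{negl}. \tag{16}$$

*Step 4: few initial states violate (12).* Since $E_{p+1}+\operatorname{ran}G=\mathbb R^d$, the map $z:W\times\mathbb R^m\to\mathbb R^d$ is a submersion at the origin. Its zero set is an analytic curve $(x(t),u(t))$ with $x'(0)=(\bar w,0)$.

Put $\Gamma(t)=\chi(x(t))$, so that $\Gamma'(0)=\bar w_P$. On a fixed compact interval around zero, write
$$\Gamma(t)=tR(t)e^{\mathrm i\vartheta(t)},$$
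with $R>0$ and $\vartheta$ analytic. Since $z_j^+$ is negligible, (16) yields $\sigma\psi=\Gamma(t)+\mathrm{negl}$ for some $t$ with $x_{\bar h}=x(t)+\mathrm{negl}$.

If (12) fails, then $|\Gamma(t)|\ge cN^{-K-3}$. Hence
$$|\psi|\ge cN^{-K-3}/\varrho,\qquad\vartheta(t)=\arg\psi+\mathrm{negl}\pmod\pi. \tag{17}$$
If $\vartheta$ is constant, this contradicts (14).

Otherwise $\vartheta'$ has finitely many zeros, each of finite order. Uniformly in $\psi$, condition (17) then confines $t$ to a bounded number of intervals of negligible length. For fixed $h_1,\dots,h_j$, the number $\sigma|\psi|$ thus lies in a set of negligible measure. By the first inequality in (17), $\sigma$ lies in a set of measure $\mathrm{negl}\cdot\varrho$. There are at most $N^{2J}$ choices of $h_1,\dots,h_j$, which proves the claim about (12).

*Step 5: conclusion.* Choose $\sigma\in[\varrho,2\varrho]$, outside the exceptional set if (11) holds. By $(P_{J-1})$, or by (12) and (4), we have $S_{J-1}=O(N^{-K-3})$. All perturbations up to event $J-1$ are of the same order.

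The second identity in (8) gives $|z_{J-1}^+|\ge c\sigma N^{-K}$, so $h_J\le N^2$. In hold $J$, Lemma 1(b) then gives
$$Y_0-I=O(N^{-K-1}),\qquad Y_{h_J}-I=O(\delta).$$
Therefore
$$\tilde b_J=(\wedge Y_{h_J})\big(b_J+O(N^{-K-1})\big),\qquad|\tilde b_J|\ge cN^{-K},\qquad|\tilde a_J|\le C.$$
Finally, (8) gives $C\delta\ge c\sigma\mu^NN^{-K}\ge cN$. This is impossible for large $N$, so $\rho_N\le2\varrho$. ∎

**Remark 2.** The exponent does not involve $\lambda_1,\dots,\lambda_m$ or the nonlinear terms of the plant. No ETM improves it, whatever its memory. The feedback that attains it uses the exact model and may be discontinuous.

### 3.6 A ceiling for Lyapunov-based co-design

Under the hypotheses of Theorem 2, every minimum inter-event time is compatible with some neighborhood of the origin. This is no longer true if the region must be a sublevel set that the state never leaves.

Let $N_*$ be the smallest integer for which there are real numbers $c_k$ with
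$$\sum_{k=1}^{N_*}c_k\Lambda^k=I,\qquad\sum_{k=1}^{N_*}|c_k|<1. \tag{18}$$
Expanding the Cayley–Hamilton identity $\prod_i(I-\lambda_i^{-l}\Lambda^l)=0$ shows that
$$N_*\le dl\quad\text{whenever}\quad\prod_{i=1}^d(1+|\lambda_i|^{-l})<2.$$

**Theorem 3.** *Suppose that $\operatorname{rank}G=m<d$ and that $\operatorname{ran}G$ contains no nonzero $\Lambda$-invariant subspace.*

*(a) Let $\mathcal S$ be a subset of a small domain. Suppose that from each $x_0\in\mathcal S$ some constant input keeps $x_1,\dots,x_{N_*}$ in $\mathcal S$. Then $\mathcal S$ lies in a submanifold of dimension $n-d+m$.*

*(b) Let $\mathcal D$ be any domain as in (1), and let $V$ be continuous and positive definite on it. Suppose that an ETC scheme ensures $x_k\in\mathcal D$ and $V(x_k)\le V(x_0)$ for all $k$ and all $x_0$ near the origin. Then there are initial states arbitrarily close to the origin whose first inter-event time is less than $N_*$.*

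**Proof.** (a) Let $Q$ be the orthogonal projector with kernel $\operatorname{ran}G$. By the implicit function theorem, there is an analytic $\bar u(x)$ with $(I-Q)z(x,\bar u(x))=0$. The map $q(x)=z(x,\bar u(x))$ is a submersion into $(\operatorname{ran}G)^\perp$, since its linear part is $Qy$.

By (3), $z(x,u)-q(x)=-H\,(u-\bar u(x))$ with $H=G+O(\delta)$. Applying $I-Q$ gives $|u-\bar u(x)|\le C|z(x,u)|$. Applying $Q$ then gives
$$q(x)=Qz(x,u)+O(\delta|z(x,u)|).$$
Along the hold associated with $x_0\in\mathcal S$, it follows that
$$q(x_k)=Q\Lambda^kz_0+O(\delta|z_0|),\qquad0\le k\le N_*. \tag{19}$$

By (18), the minimal polynomial of $\Lambda$ has degree at most $N_*$. The common kernel of these matrices $Q\Lambda^k$ is thus an invariant subspace of $\operatorname{ran}G$, and so it is zero. With $\bar q=\sup_{\mathcal S}|q|$, equation (19) gives $|z_0|\le C\bar q$ for small $\delta$.

Combining (18) and (19),
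$$|q(x_0)|\le\Big(\sum_k|c_k|+C\delta\Big)\bar q.$$
For small $\delta$, the factor is less than one. Taking the supremum over $x_0$ yields $\bar q=0$, so $\mathcal S\subset\{q=0\}$.

(b) Otherwise, a sufficiently low sublevel set of $V$ would satisfy the hypothesis of (a). Such a set has nonempty interior, which is a contradiction. ∎

**Remark 3.** The hypothesis holds for almost every pair with $d>m$, and for every stabilizable single-input pair with $d\ge2$. The dynamic scheme of Casas et al. (2026) certifies $V(x_k)\le V(x_0)+\eta_0$, where $\eta_0$ is the initial value of the trigger variable. For such plants it is therefore subject to the ceiling when $\eta_0=0$. No choice of representation, controller or positive definite $V$ removes the ceiling while that certificate is kept.

## 4. Numerical results

The values below are obtained directly from the results of Section 3.

**One unstable mode.** Consider
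$$\begin{aligned}
x_{(1)}^+&=x_{(1)}+0.1\,x_{(2)},\\
x_{(2)}^+&=x_{(2)}+0.1\big(\alpha_1x_{(1)}+\alpha_2x_{(2)}+x_{(1)}^3+8x_{(2)}^3+u\big).
\end{aligned}\tag{20}$$
The choice $(\alpha_1,\alpha_2)=(1,2)$ is the example of Casas et al. (2026). Its eigenvalues are $1.1\pm0.1\sqrt2$, so $d=m=\operatorname{rank}G=1$. By Lemma 3, one fixed ball can be stabilized with arbitrarily long inter-event times.

**Two unstable modes.** For $(\alpha_1,\alpha_2)=(-2,3)$, the eigenvalues are $1.2$ and $1.1$. The pair is regular by Lemma 2(c). On a small domain, Theorem 1 gives
$$\rho_N\asymp1.1^{-N}.$$
By Corollary 1, permitting two events in every window of $N$ steps keeps the radius bounded away from zero.

Condition (18) is met with only $c_1\approx0.97285$ and $c_{10}\approx-0.02704$ nonzero, for which $|c_1|+|c_{10}|<0.9999$. Hence no design certifying $V(x_k)\le V(x_0)$ near the origin has a minimum inter-event time of ten steps.

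**Genericity of the spectrum cannot be omitted.** Let
$$y^+=\Lambda y+(I-\Lambda)\mathbf 1u,\qquad\Lambda=\operatorname{diag}(6,5,2,-2),$$
so that $\mu=20$. The increments $w_j=v_j-v_{j-1}$ bring both state and input to zero if
$$\sum_{j=0}^4\Lambda^{-k_j}\mathbf 1w_j=y_0,\qquad\sum_{j=0}^4w_j=0.$$
Take $N$ odd and $(h_1,\dots,h_4)=(N,N+1,N,N)$. Substitute
$$(w_0,\dots,w_4)=(t_0,\ 5^Nt_1,\ 2\cdot10^Nt_2,\ 2\cdot8^Nt_3,\ 2\cdot10^Nt_4).$$
Replace the equations for $\pm2$ by their half-sum and half-difference. Divide the half-difference by $(5/2)^N$, and the last equation by $2\cdot10^N$.

As $N\to\infty$, the left-hand sides tend to the independent forms
$$t_0,\quad t_0+t_1,\quad t_0+t_3,\quad t_1+t_2,\quad t_2+t_4.$$
Inputs and states are therefore $O(10^N|y_0|)$, so $\rho_N\ge c\,10^{-N}$. This is exponentially larger than $\mu^{-N}$. Eigenvalues whose ratios are roots of unity also play a special role in intermittent estimation (Park and Sahai, 2011).

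**Genericity of the input matrix cannot be omitted.** Take $\lambda_1>\dots>\lambda_6>1$ and two decoupled controllable single-input linear plants, with spectra $\{\lambda_1,\lambda_3,\lambda_6\}$ and $\{\lambda_2,\lambda_4,\lambda_5\}$. Applying Theorem 1 to each, with the common period $N$ for the lower bound, gives
$$\rho_N\asymp\max\{\lambda_3\lambda_6,\lambda_4\lambda_5\}^{-N}.$$
Almost every two-input matrix gives the exponentially smaller radius $(\lambda_3\lambda_5)^{-N}$ for the same eigenvalues, provided the resulting pair is regular, which holds for almost all such data by Lemma 2(b).

## 5. Conclusion

The local trade-off between inter-event times and the region of attraction was determined for disturbance-free rational systems with a generic hyperbolic linearization and more unstable modes than inputs. Its exponent is the sum of $\log|\lambda_{jm+1}|$, and periodic sampling attains it. For generic real unstable spectra, the front was obtained up to constants under any constraint on the schedule. Designs that never let the state leave its initial sublevel set were shown to stop at a finite inter-event time.

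The upper bounds on the radius concern small domains when the plant is nonlinear. Large domains, and arbitrary families of schedules for complex spectra, remain open.
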